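# The Curse of Dimensionality in the Gaussian Markov Improvement Algorithm Is Statistical, Not Computational

Claude

*Autonomous unpublished manuscript*

This article studies discrete optimization via simulation on a hyperbox of $n$ integer solutions under a Gaussian Markov random field (GMRF) prior. Existing implementations of the Gaussian Markov improvement algorithm (GMIA) need at least $n$ operations for a global sampling decision, so its high-dimensional variants replace the model with a simpler one. We show that the replacement is computationally unnecessary. For the unmodified GMRF, a deterministic algorithm maximizes the complete expected improvement over all solutions to within a factor of $1-\varepsilon$. Its running time is polynomial in the input length, $1/\varepsilon$, and a goodness-of-fit statistic, and thus polylogarithmic in $n$. For a fitted model, the statistic is at most twice the number of simulated solutions. Exact maximization is NP-hard. We then show that a statistical obstacle remains. Unless two coordinates carry nearly all of the conditional correlation, no adaptive policy reaches a response with prior tail probability $p$ more than $O(\log^2(1/p))$ times faster than it could if the responses were independent. This bound is uniform in the dimension and the size of the hyperbox. For isotropic priors, we determine the exact order of the best speed-up in dimension three and in every dimension from five on.

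**Additional Key Words and Phrases:** Gaussian Markov random field, discrete optimization via simulation, expected improvement, approximation scheme, sample complexity

## 1 INTRODUCTION

In **discrete optimization via simulation (DOvS)**, one minimizes over a finite set an objective that can be observed only through a stochastic simulation. We consider feasible sets that are hyperboxes in the $d$-dimensional integer lattice. Two examples discussed by Li and Song [2024] indicate the scale.

(i) Choosing base-stock levels for the 30 components of an assemble-to-order system gives $n=11^{30}$ solutions.

(ii) Choosing a maintenance threshold for every machine of a production line multiplies $n$ with each added machine.

Almost all solutions of such problems must be judged without being simulated. Salemi et al. [2019] do so by placing a **Gaussian Markov random field (GMRF)** prior on the responses. Their **Gaussian Markov improvement algorithm (GMIA)** samples the solution with the largest **complete expected improvement (CEI)** and stops when that value is small. Semelhago et al. [2017, 2021] and Li and Song [2020] accelerate it, but still factorize an $n\times n$ matrix from time to time. Kronecker methods for Gaussian processes on full grids also cost at least $n$ [Gilboa et al. 2012].

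Later work changes the model. The projected GMIA (pGMIA) of Li and Song [2024] divides the coordinates into a *solution layer* and a *region layer* and uses an approximate GMRF in each. Avci et al. [2026] use a sum of low-dimensional GMRFs. Neither method is designed to maximize the CEI of the original field. Li and Song also point out that their method remains limited when individual coordinates take many values. In Bayesian optimization more broadly, integer programming and branch-and-bound can optimize a surrogate globally, but without a polynomial time bound [Nakada and Tanaka 2026; Tang et al. 2026]. Wycoff [2026] proves that maximizing expected improvement is NP-hard for a spherical-linear model.

Two questions underlie this line of work. Must a global decision under the full GMRF cost time exponential in $d$? If not, how many simulations can spatial inference save? We answer both.

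First, Theorem 3.3 gives an approximation scheme for the global CEI maximum whose cost is polylogarithmic in $n$. The error is relative, all admissible hyperparameters are covered, and each side of the hyperbox may be exponentially long. Theorem 3.4 shows that an approximation error cannot be avoided unless P = NP. The algorithm keeps the two layers of the pGMIA but does not approximate the field. We prove that a two-dimensional solution layer always suffices, that only polynomially many region-layer nodes matter, and that a sparse grid suffices within each node.

Second, Theorem 4.1 bounds the benefit of *every* adaptive policy under the same prior, and Theorem 4.2 gives matching policies. Wüthrich et al. [2021] show that attaining a fraction $\alpha$ of the optimum takes about $n^{\alpha^2}$ evaluations when the responses are independent, and note that particular covariances might escape this rate. In one dimension, correlation does make optimization very cheap [Grill et al. 2018]. Corollary 4.3 shows that the high-dimensional GMRF does not escape it. The maximum of the lattice free field in dimension at least three is known to behave like that of independent variables [Chiarini et al. 2015], but that fact does not limit adaptive search.

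Several ingredients are borrowed. Inverting a Kronecker sum by exponential sums follows Grasedyck [2004] and Beylkin and Monzón [2010], and Oh et al. [2019] use the factorization of heat kernels on product graphs. Exploring only the large entries of a Green's function is the idea behind local graph algorithms [Andersen et al. 2006]. Our lower bound starts from a change of measure in the tradition of Lai and Robbins [1985]. To our knowledge, the dominating set of Theorem 3.1 and the inequality for adaptive search in Lemma C.1 are new.

Section 2 describes the model. Section 3 presents the algorithm, Section 4 establishes the statistical limits, and Section 5 concludes. All proofs are in the appendices.

## 2 GAUSSIAN MARKOV RANDOM FIELDS FOR DOVS

Let $\mathscr X=\prod_{i=1}^d\{1,\dots,k_i\}$, $n=|\mathscr X|$, and $k=\max_i k_i$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

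### 2.1 Single-Layer GMRF

The response vector has prior $\mathbb Y\sim\mathcal N(\beta\mathbf 1,Q^{-1})$. The diagonal entries of $Q$ equal $\theta_0>0$, the entry for two neighbors in direction $i$ equals $-\theta_0\theta_i$, and all other entries vanish. As in Li and Song [2024], we require
$$\theta_i\ge0,\qquad \kappa\triangleq1-2\sum_{i=1}^d\theta_i>0 .$$
We shift and rescale the responses so that $\beta=0$ and $\theta_0=1$, and label the coordinates so that $\theta_1\ge\dots\ge\theta_d$. By adding coordinates with $k_i=1$ and $\theta_i=0$, we may assume $d\ge3$. Write $G=Q^{-1}$.

Let $S\subsetneq\mathscr X$ be the set of $N\ge1$ simulated solutions. Let $\bar y$ be their sample means, $D$ the positive diagonal matrix of the variances of these means, and $K=G_{SS}$. The posterior precision $\bar Q$ is $Q$ with $D^{-1}$ added on $S$. The posterior mean and covariance are
$$M=G_{\cdot S}(K+D)^{-1}\bar y,\qquad \bar G=G-G_{\cdot S}(K+D)^{-1}G_{S\cdot}. \tag{1}$$
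Let $\tilde x\in S$ be the sample-best solution. Denote the posterior mean and standard deviation of $\mathbb Y(\tilde x)-\mathbb Y(x)$ by $m_x$ and $v_x$. Then $\mathrm{CEI}(\tilde x)=0$, and for $x\ne\tilde x$,
$$\mathrm{CEI}(x)=\Psi(m_x,v_x),\qquad \Psi(m,v)=v\,h(m/v),\qquad h(t)=t\Phi(t)+\phi(t).$$
Note that $\partial_m\Psi=\Phi(m/v)$ and $\partial_v\Psi=\phi(m/v)$.

Our running time involves the statistic $H\triangleq M^\top QM$, which measures how rough the posterior mean is on the scale of the prior.

**Lemma 2.1.** *We always have $H\le2\|\bar y\|^2$. For a fixed design, $\mathrm E[H]\le N$ under the model. If $\theta_0$ is within a factor of two of a stationary point of the likelihood in $\theta_0$, such as its maximum likelihood estimate, then $H\le2N$ for any data.*

### 2.2 Random Walk Representation

Extend functions on $\mathscr X$ by zero to $\mathbb Z^d$. The energy of $f$ is
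$$\mathcal E(f)\triangleq f^\top Qf=\kappa\|f\|^2+\sum_{i=1}^d\theta_i\sum_{x\in\mathbb Z^d}\big(f(x+e_i)-f(x)\big)^2. \tag{2}$$
The eigenvalues of $Q$ are $\kappa+\sum_i4\theta_i\sin^2\frac{j_i\pi}{2k_i+2}$ with $1\le j_i\le k_i$. Hence
$$\tfrac12 I\preceq G\preceq\tfrac12(k+1)^2I. \tag{3}$$
The matrix $-Q$ generates a continuous-time walk that takes each step $\pm e_i$ at rate $\theta_i$. The walk is killed at rate $\kappa$ and upon leaving $\mathscr X$. Therefore,
$$G(x,y)=\int_0^\infty e^{-tQ}(x,y)\,dt=\int_0^\infty e^{-\kappa t}\prod_{i=1}^d p^{k_i}_{\theta_it}(x_i,y_i)\,dt, \tag{4}$$
where $p^{k_i}_\tau$ is the kernel of the walk with unit rates that is killed outside $\{1,\dots,k_i\}$.

The strong Markov property gives $\mathrm P_x(\text{hit }s)=G(x,s)/G(s,s)$, so $G(x,s)\le G(x,x)$ by symmetry. It also gives $G_{xS}=w^\top K$, where $w_s$ is the probability that the walk first enters $S$ at $s$. Thus the variance at $x$ explained by exact observations on $S$ satisfies
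$$I_S(x)\triangleq G_{xS}K^{-1}G_{Sx}=\sum_{s\in S}w_sG(s,x)\le \mathrm P_x(\text{hit }S)\,G(x,x). \tag{5}$$

All inputs below are rational and encoded in binary, so a side length $k_i$ contributes $O(\log(k_i+1))$ bits.

**Lemma 2.2.** *Any entry of $G$ can be computed to absolute error $2^{-B}$ in time polynomial in $B$ and the input length.*

By (1), the likelihood and the CEI of any one solution are therefore cheap to evaluate. The difficulty is to maximize the CEI over exponentially many solutions.

## 3 GLOBAL SAMPLING DECISIONS IN POLYNOMIAL TIME

### 3.1 A Dominating Set of Solutions

We say that $x'$ **$\eta$-dominates** $x$ if every $f:\mathscr X\to\mathbb R$ admits an $f'$ with
$$f'=f\text{ on }S,\qquad f'(x')=f(x),\qquad \mathcal E(f')\le(1+\eta)\,\mathcal E(f).$$
In words, any response at $x$ is almost as plausible at $x'$, whatever the responses on $S$ are.

Write $x=(x_1,x_2,z)$. The two most strongly correlated coordinates form the solution layer, and $z$ is a region-layer node. Let $z_s$ be the node of $s\in S$, and let $c_i=\lceil k_i/2\rceil$. Fix $0<\eta\le1$ and put $\delta=\eta^2/(9N)$.

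*Region layer.* Let $G^+$ be the covariance of the GMRF with the same parameters on $\prod_i\{-k_i,\dots,k_i\}$, and define
$$\psi(z)=G^+\big((0,0,z),0\big)/G^+(0,0).$$
Run a breadth-first search from $z=0$, computing $\psi$ to error $\delta/4$. Accept and expand a node if its computed value is at least $3\delta/4$. Let $F$ consist of all feasible nodes $z_s+z$ with $s\in S$ and $z$ accepted. Let $F^+$ consist of $F$, its feasible neighbors, and the central node $(c_3,\dots,c_d)$.

*Solution layer.* For $i=1,2$, call $0$, $k_i+1$, and the values $s_i$ for $s\in S$ the *marks* of coordinate $i$. Let $\Lambda_i$ consist of $c_i$ and all feasible values $\mu\pm g$, where $\mu$ is a mark and
$$g\in\{0\}\cup\{\lfloor(1+\eta/16)^j\rfloor:j\ge0\}.$$

**Theorem 3.1.** *Every solution is $\eta$-dominated by a member of $\mathscr C=\Lambda_1\times\Lambda_2\times F^+$. This set contains $S$, can be constructed in time polynomial in the input length and $1/\eta$, and satisfies*
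$$|\mathscr C|\le C\,d^2N^4\eta^{-4}\log^2(k+1)\log(2dN/\eta).$$

The size bound does not involve the hyperparameters. Given $\eta$, the set does not depend on the simulation outputs. The next lemma transfers domination from the prior to the sampling criterion. Write $t_-=\max\{-t,0\}$.

**Lemma 3.2.** *Suppose that $x'$ $\eta$-dominates $x\notin S$ and that $\gamma\triangleq\eta+\sqrt{2\eta H}\le1$. Then*
$$\mathrm{CEI}(x')\ge\exp\!\big\{-C\gamma\big(1+(m_x/v_x)_-^2\big)\big\}\,\mathrm{CEI}(x).$$

### 3.2 Algorithmic Details

> **ALGORITHM 1: Global CEI maximization**
>
> **Input:** the hyperbox, the hyperparameters, $S$, $\bar y$, $D$, and $\varepsilon\in(0,1)$.
>
> 1. Using Lemma 2.2, compute $\hat H\in[H+1,H+2]$. Set $Z=dN\hat H+\lceil\log_2(k+1)\rceil$.
> 2. Set $\eta=c\,\varepsilon^2/(\hat HZ^2)$ for a sufficiently small absolute constant $c$.
> 3. Construct $\mathscr C$ as in Section 3.1.
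> 4. Evaluate the CEI on $\mathscr C$ using (1) and Lemma 2.2.
>
> **Output:** the solution $\hat x\in\mathscr C$ with the largest computed CEI.

**Theorem 3.3.** *For every hyperbox, all admissible hyperparameters, and any data, Algorithm 1 returns $\hat x$ with*
$$\mathrm{CEI}(\hat x)\ge(1-\varepsilon)\max_{x\in\mathscr X}\mathrm{CEI}(x)$$
*in deterministic time polynomial in the input length, $H$, and $1/\varepsilon$. In particular, it is a fully polynomial-time approximation scheme when $\theta_0$ is fitted as in Lemma 2.1.*

The number $\mathrm{CEI}(\hat x)/(1-\varepsilon)$ bounds the CEI of every feasible solution. The algorithm thus supports the stopping rule of the GMIA as well as its sampling rule. The dependence on $1/\varepsilon$ cannot be made logarithmic.

**Theorem 3.4.** *Finding an exact CEI maximizer is NP-hard, even if every $k_i=2$, $\theta_1=\dots=\theta_d$, and $H\le2N$. Unless P = NP, no algorithm attains the factor $1-\varepsilon$ on these instances in time polynomial in the input length and $\log(1/\varepsilon)$.*

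## 4 LIMITS OF SPATIAL INFERENCE

We now draw the objective from the prior and allow unlimited computation. A *policy* chooses solutions adaptively, possibly at random, and observes their responses exactly. It stops after a possibly random number $T\ge1$ of distinct solutions. Our upper bounds also cover noisy simulation, provided that the law of an output depends only on the solution and its response, since a policy can then generate the noise itself. Returning an unsimulated solution costs one more evaluation.

Let $\sigma^2=\max_xG(x,x)$, which is at least one. A policy *succeeds at level $u$* if it evaluates a solution with $\mathbb Y(x)\le-u\sigma$. The best blind guess succeeds with probability $p=\Phi(-u)$. Define
$$\mathrm{Gain}(u)\triangleq\sup_{\text{policies}}\frac{\mathrm P(\text{success at level }u)}{\Phi(-u)\,\mathrm E[T]}.$$
Independent responses have gain one, so the gain measures what spatial inference contributes. Let
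$$\omega\triangleq1-2(\theta_1+\theta_2).$$
This is small only if two coordinates nearly exhaust the constraint $\sum_i\theta_i<1/2$. For instance, $\omega\ge1/3$ for every isotropic prior with $d\ge3$.

**Theorem 4.1.** *For every dimension, hyperbox, admissible choice of hyperparameters, and $u\ge2$,*
$$\mathrm{Gain}(u)\le C\min\{u^4/\omega^2,\;k^2u^2\}.$$

Success with probability $1/2$ therefore requires $\mathrm E[T]\ge c\,\omega^2/(p\log^2(1/p))$. When the sides are bounded, as in the experiments of Li and Song [2024], the gain is $O(\log(1/p))$ for all hyperparameters.

The exponent four is optimal, and the best exponent decreases toward one as the dimension grows. Let $\mathrm{Gain}_d(u)$ be the supremum of $\mathrm{Gain}(u)$ over all $d$-dimensional hyperboxes and all $\theta_1=\dots=\theta_d<1/(2d)$.

**Theorem 4.2.** *For $u\ge2$, up to constants depending only on $d$,*
$$\mathrm{Gain}_3(u)\asymp u^4,\qquad \mathrm{Gain}_d(u)\asymp u^{d/(d-2)}\quad(d\ge5).$$

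For $0<\alpha<1$, call $x$ *$\alpha$-good* if $\mathbb Y(x)\le\alpha\min_{\mathscr X}\mathbb Y$.

**Corollary 4.3.** *Fix $\alpha\in(0,1)$ and $\zeta>0$. Consider a sequence of models with $n\to\infty$ and $\omega$ bounded away from zero.*

*(i) The variance $\sigma^2$ stays bounded, and any policy with $\mathrm E[T]\le n^{\alpha^2/\sigma^2-\zeta}$ evaluates an $\alpha$-good solution with probability tending to zero.*

*(ii) If $\theta_1\to0$, then $\sigma^2\to1$, and every fixed set of at least $n^{\alpha^2+\zeta}$ solutions contains an $\alpha$-good solution with probability tending to one.*

Part (ii) includes all isotropic priors with $d\to\infty$. In that regime, the Bayes-optimal policy and an arbitrary fixed design need budgets with the same exponent.

## 5 CONCLUSIONS

Global decisions under the full GMRF can be made to any fixed relative accuracy in time polylogarithmic in the number of solutions. Under the same prior in high dimension, however, obtaining a fixed fraction of the optimal improvement takes exponentially many simulations. Both facts have one cause: an observation carries appreciable information about only a few region-layer nodes.

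These results have limits. The polynomial in Theorem 3.3 has a high degree, and we make no claim about practical speed relative to the pGMIA. Theorem 4.2 leaves the exact order for $d=4$ open, and Theorem 4.1 is weak for large, nearly planar fields with $\omega$ close to zero. Finally, Section 4 concerns objectives drawn from the prior, so it is consistent with good performance on structured test problems. It suggests that such performance comes from structure that the single-layer prior does not express. This gives a statistical reason to study projected and additive models.

## A PROOFS FOR SECTION 2

### A.1 One-Dimensional Kernels

Let $q(\tau)=\pi^{-1}\int_0^\pi e^{-2\tau(1-\cos a)}\,da$ be the return probability of the walk on $\mathbb Z$ with unit rates. It is decreasing and bounds every transition probability at time $\tau$, with or without killing. Moreover,
$$q(\tau)\ge e^{-2\tau},\qquad q(\tau)\asymp(1+\tau)^{-1/2},\qquad q(\tau)q(\tau')\le q(\tau+\tau'), \tag{6}$$
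where the last inequality follows from the Chapman–Kolmogorov equation.

**Lemma A.1.** *(a) On $\{-k,\dots,k\}$, the killed kernel $p_\tau(a,0)$ is nonincreasing in $|a|$. (b) On $\{1,\dots,k\}$, the diagonal $p_\tau(a,a)$ is nondecreasing in $\min\{a,k+1-a\}$.*

*Proof.* The kernel is a Poisson mixture of powers of the averaging operator with weights $(1/4,1/2,1/4)$. This operator preserves nonnegative symmetric sequences that are nonincreasing in the distance from zero. It does so both on a symmetric interval with zero boundary values and on a cycle. The first case gives (a). If $P_\tau$ is the kernel on the cycle of length $2k+2$, reflection gives $p_\tau(a,a)=P_\tau(0)-P_\tau(2a)$, and the second case gives (b). ∎

### A.2 Proof of Lemma 2.1

With $a=(K+D)^{-1}\bar y$, we have $H=a^\top Ka\le\bar y^\top(K+D)^{-1}\bar y\le2\|\bar y\|^2$ by (3).

Let $\lambda_j$ be the eigenvalues of $D^{-1/2}KD^{-1/2}$, and let $r_j$ be the coordinates of $D^{-1/2}\bar y$ in its eigenbasis. Then $H=\sum_jr_j^2\lambda_j/(1+\lambda_j)^2$. Under the model, $\mathrm E[r_j^2]=1+\lambda_j$, so $\mathrm E[H]\le N$.

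Changing $\theta_0$ multiplies all $\lambda_j$ by a common factor and leaves the $r_j$ fixed. Up to a constant, the log-likelihood is $-\frac12\sum_j[\log(1+\lambda_j)+r_j^2/(1+\lambda_j)]$. Stationarity in the common factor gives $H=\sum_j\lambda_j/(1+\lambda_j)\le N$. A factor in $[1/2,2]$ at most doubles each term of $H$. ∎

### A.3 Proof of Lemma 2.2

For $0<s\le1$, $t_j=e^{js}$, and $\lambda>0$, Poisson summation gives
$$\lambda\sum_{j\in\mathbb Z}s\,t_je^{-\lambda t_j}=\sum_{l\in\mathbb Z}\Gamma(1-2\pi\mathrm il/s)\,\lambda^{2\pi\mathrm il/s}=1+O(e^{-1/s}),$$
because $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh(\pi y)$. Take $B'=B+C\log(k+1)$ and $s=1/B'$, and keep the terms with $2^{-B'}\le t_j\le CB'(k+1)^2$. On the spectrum of $Q$, the omitted terms contribute $O(2^{-B'})$. By (3), the polynomially many remaining terms $s\,t_je^{-t_jQ}$ approximate $G$ to error $2^{-B-1}$ in operator norm.

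By the product formula in (4), it remains to evaluate $p^k_\tau(a,b)$ to a polynomial number $P$ of bits. The maximal Bernstein inequality shows that the walk stays within $C(\sqrt{\tau P}+P)$ of $a$ up to time $\tau$, except with probability $2^{-P-1}$. Restrict the interval to this window, let $l$ be its new length, and shift the coordinates accordingly. The restricted kernel vanishes if $b$ lies outside the window. Otherwise, it equals
$$\frac2{l+1}\sum_{j=1}^{l}\exp\Big(-4\tau\sin^2\frac{j\pi}{2l+2}\Big)\sin\frac{ja\pi}{l+1}\,\sin\frac{jb\pi}{l+1}.$$
If $\tau\le P$, this sum has $O(P)$ terms. If $\tau>P$, then $l+1\le C\sqrt{\tau P}$, and the terms with $j>J$ total at most $2e^{-4\tau J^2/(l+1)^2}$. Again $O(P)$ terms suffice. ∎

## B PROOFS FOR SECTION 3

### B.1 Proof of Theorem 3.1

**Step 1: few region-layer nodes are accepted.** We claim that for $0<\delta\le1$,
$$\#\{z:\psi(z)\ge\delta\}\le C(d/\delta)\log(2d/\delta). \tag{7}$$
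Put $\rho=\theta_3+\dots+\theta_d$. If $\rho=0$, then $\psi$ vanishes away from zero, so assume $\rho>0$. As a hitting probability, $\psi$ can only increase when all killing is removed. The unkilled walk is transient, and hence
$$\psi(z)\le\frac{\int_0^\infty w(t)\pi_t(z)\,dt}{\int_0^\infty w(t)\pi_t(0)\,dt},\qquad w(t)=q(\theta_1t)q(\theta_2t),$$
where $\pi_t$ is the law of the displacement in coordinates $3,\dots,d$. By (6), $\pi_t(0)\ge e^{-2\rho t}$ and $\pi_t(z)\le q(\rho t)$.

Let $W=\int_0^{1/\rho}w(t)\,dt\ge w(1/\rho)/\rho$. The denominator is at least $e^{-2}W$. For $i=1,2$, we have $\rho/\theta_i\le d-2$, so for $t\ge1/\rho$,
$$\frac{q(\theta_it)}{q(\theta_i/\rho)}\le C\sqrt{\frac{1+\theta_i/\rho}{\theta_it}}\le C\sqrt{\frac d{\rho t}}.$$
Thus $w(t)\le CdW/t$ in that range. Summing over $m$ nodes with $\psi\ge\delta$ gives
$$m\delta\le e^2+Cd\int_{1/\rho}^\infty\min\{1,Cm(\rho t)^{-1/2}\}\frac{dt}t\le Cd\log(2m),$$
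which implies (7).

By (4) and Lemma A.1(a), $\psi$ is nonincreasing in each $|z_i|$. The set $\{\psi\ge\delta\}$ is therefore connected and contains zero. The search accepts all of it and accepts nothing outside $\{\psi\ge\delta/2\}$. The size and time bounds follow from (7), $|F^+|\le2d|F|+1$, and $|\Lambda_i|\le CN\eta^{-1}\log(k+1)$. Clearly $S\subseteq\mathscr C$.

**Step 2: solutions with $z\notin F$.** For $s\in S$, the translate $\mathscr X-s$ lies in the box defining $G^+$. Together with Lemma A.1(a), this gives $\mathrm P_x(\text{hit }s)\le\psi(z-z_s)<\delta$. By (5), $I_S(x)\le(\eta/3)^2G(x,x)$. Every linear combination of $\mathbb Y_S$ thus has correlation at most $\eta/3$ in absolute value with $\mathbb Y(x)$. The covariance matrix $\Sigma_x$ of $(\mathbb Y_S,\mathbb Y(x))$ consequently satisfies
$$(1-\eta/3)\operatorname{diag}(K,G(x,x))\preceq\Sigma_x\preceq(1+\eta/3)\operatorname{diag}(K,G(x,x)). \tag{8}$$

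Follow a shortest lattice path from $z$ to the central node, and let $z'$ be its last node outside $F$. Then $z'\in F^+\setminus F$, so $x'=(c_1,c_2,z')$ belongs to $\mathscr C$ and also satisfies (8). By (4) and Lemma A.1(b), $G(x',x')\ge G(x,x)$. Hence
$$\Sigma_x\preceq\frac{1+\eta/3}{1-\eta/3}\Sigma_{x'}\preceq(1+\eta)\Sigma_{x'},$$
and so $\Sigma_{x'}^{-1}\preceq(1+\eta)\Sigma_x^{-1}$. The least energy of a function with prescribed values $y$ on $S\cup\{x\}$ is $y^\top\Sigma_x^{-1}y$, and likewise for $x'$. Therefore $x'$ $\eta$-dominates $x$.

**Step 3: moving a solution by one unit.** Fix $i\in\{1,2\}$, and let $f_j$ be the restriction of $f$ to the hyperplane $x_i=j$. By (2),
$$\mathcal E(f)=\sum_{j=1}^{k_i}\mathcal T(f_j)+\sum_{j=0}^{k_i}E_j,\qquad E_j=\theta_i\|f_{j+1}-f_j\|^2,$$
where $\mathcal T$ is a nonnegative quadratic form that does not depend on $j$.

Suppose that $l<a<a+1<r$ for consecutive marks $l$ and $r$, and that $\min\{a-l,r-a-1\}\ge g\ge1$. Choose $b\in\{l+1,\dots,a\}$ and $b'\in\{a+1,\dots,r-1\}$. Duplicate hyperplane $b$ and delete hyperplane $b'$:
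$$f'_j=f_{j-1}\quad(b<j\le b'),\qquad f'_j=f_j\quad\text{otherwise}.$$
Then $f'=f$ on $S$ and $f'_{a+1}=f_a$. Since $\theta_i\|f_{b'+1}-f_{b'-1}\|^2\le2(E_{b'-1}+E_{b'})$,
$$\mathcal E(f')-\mathcal E(f)\le\mathcal T(f_b)+E_{b'-1}+E_{b'}.$$
Each of $b$ and $b'$ has at least $g$ possible values. Averaging shows that some choice gives $\mathcal E(f')\le(1+2/g)\mathcal E(f)$. The move from $a+1$ to $a$ is symmetric.

**Step 4: solutions with $z\in F$.** If $x_i$ is a mark, leave it unchanged. Otherwise, let $\Delta$ be its distance to the nearest mark. Take the largest $j$ with $g=\lfloor(1+\eta/16)^j\rfloor\le\Delta$. Then $\Delta+1<(1+\eta/16)(g+1)$, so $\Delta-g\le\eta g/8$.

Move $x_i$ toward that mark by $\Delta-g$ unit steps. It ends in $\Lambda_i$ and stays at distance at least $g$ from all marks. By Step 3, the energy grows by a factor of at most $(1+2/g)^{\eta g/8}\le e^{\eta/4}$. Doing this for $i=1,2$ reaches $\mathscr C$ with a total factor of at most $e^{\eta/2}\le1+\eta$. ∎

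### B.2 Proof of Lemma 3.2

Since $f(x)$ can be chosen freely given $f_S$, domination forces $x'\notin S$. Write $m,v$ for $m_x,v_x$ and $m',v'$ for $m_{x'},v_{x'}$. Define
$$\mathcal J(f)=\mathcal E(f)+(f_S-\bar y)^\top D^{-1}(f_S-\bar y).$$
Because $\mathcal J(f)-\mathcal J(M)=(f-M)^\top\bar Q(f-M)$, we have for every real $t$
$$\min\{\mathcal J(f)-\mathcal J(M):f(\tilde x)-f(x)=t\}=(t-m)^2/v^2.$$
The minimizer satisfies $\mathcal E(f)\le2\mathcal E(M)+2\mathcal E(f-M)\le2H+2(t-m)^2/v^2$. Its counterpart $f'$ has $f'(\tilde x)-f'(x')=t$ and $\mathcal J(f')\le\mathcal J(f)+\eta\mathcal E(f)$. Therefore,
$$\frac{(t-m')^2}{v'^2}\le(1+2\eta)\frac{(t-m)^2}{v^2}+2\eta H.$$
Letting $t\to\infty$ gives $v'\ge v/(1+\eta)$. Taking $t=m$ gives $m'\ge m-\gamma v'$.

The Mills ratio estimates give $(\log h)'(t)=\Phi(t)/h(t)\le C(1+t_-)$. Put $a=(m/v)_-$, so that $(m/v')_-\le2a$. As $\Psi$ increases in both arguments,
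$$\Psi(m',v')\ge v'h(m/v'-\gamma)\ge e^{-C\gamma(1+a)}\Psi(m,v')\ge e^{-C\gamma(1+a)}\Psi\Big(m,\frac v{1+\eta}\Big).$$
Finally,
$$\Psi\Big(m,\frac v{1+\eta}\Big)=\frac v{1+\eta}\,h\Big((1+\eta)\frac mv\Big)\ge e^{-C\eta(1+a^2)}\Psi(m,v).\qquad∎$$

### B.3 Proof of Theorem 3.3

We first find $x_0\notin S$ with $m_{x_0}^2\le16dNH$. If $\kappa\ge1/2$, then (2) gives $M(x)^2\le2H$ everywhere, and any $x_0\notin S$ works. Otherwise, $\theta_1\ge1/(4d)$. By (2) and the Cauchy–Schwarz inequality, $M$ then changes by at most $\sqrt{4dNH}$ over $N$ or fewer steps in direction 1. If the line through $\tilde x$ in this direction contains an unsimulated solution, take the nearest one. If it does not, then $k_1\le N$. Comparison with the zero boundary values gives $|M|\le\sqrt{4dNH}$ everywhere, and again any $x_0\notin S$ works.

The posterior variance at $x_0$ given all other responses is one, so $v_{x_0}\ge1$. For $a\ge0$, we have $ce^{-a^2}\le h(-a)\le\phi(a)$. A CEI maximizer $x^*$ therefore satisfies
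$$\mathrm{CEI}(x^*)\ge h\big(-4\sqrt{dNH}\big)\ge c\,e^{-16dNH}. \tag{9}$$
By (3), $v_{x^*}\le k+1$. Combining this with (9) and $h(-a)\le\phi(a)$ gives $(m_{x^*}/v_{x^*})_-^2\le CZ$.

If $x^*\in S$, then $x^*\in\mathscr C$. Otherwise, apply Theorem 3.1 and Lemma 3.2. The choice of $\eta$ makes $\gamma$ at most a small multiple of $\varepsilon/Z$, so some member of $\mathscr C$ has CEI at least $(1-\varepsilon/2)\mathrm{CEI}(x^*)$.

It now suffices to evaluate each CEI with absolute error at most $\varepsilon/4$ times the right side of (9). This requires polynomially many bits of the entries of $G$, because $K+D\succeq I/2$, the square root is $1/2$-Hölder, and $\Psi$ is 1-Lipschitz in each argument. The same reasoning applies to the computation of $\hat H$. Lemma 2.2 and Theorem 3.1 give the running time. ∎

### B.4 Proof of Theorem 3.4

Given a list $S$ of binary strings of length $d$, computing the covering radius $\max_x\operatorname{dist}(x,S)$ in the Hamming metric is NP-hard [Frances and Litman 1997]. We may assume that $S$ is a nonempty proper subset of the hypercube.

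Take every $k_i=2$, $\bar y=\mathbf 1$, $D=I$, and $\theta_i=\theta=1/(LNd^2)$, where $L\ge4$ is a large constant. Then $H\le2N$ by Lemma 2.1. For solutions at distance $r$, (4) gives
$$G(x,s)=\int_0^\infty e^{-t}\sinh^r(\theta t)\cosh^{d-r}(\theta t)\,dt\le\frac{r!\,\theta^r}{(1-d\theta)^{r+1}}\le2\,r!\,\theta^r.$$
The last expression decreases in $r\le d$.

Expand $\bar G=\bar Q^{-1}$ as a sum over paths. Each step has weight $\theta$, and each visit to $S$ has weight $1/2$. In particular, $0\le\bar G\le G$ entrywise. Now $M(x)=\sum_{s\in S}\bar G(x,s)$. If $r=\operatorname{dist}(x,S)$, the $r!$ shortest paths to a nearest member of $S$ yield
$$\tfrac12\,r!\,\theta^r\le M(x)\le2N\,r!\,\theta^r. \tag{10}$$
Also, $M\le2$ because the rows of $G$ sum to $1/(1-d\theta)$.

The prior variance is a constant $g_0\le2$. Put $v_\infty^2=g_0+\bar G(\tilde x,\tilde x)$. The resolvent identity gives
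$$0\le v_\infty^2-v_x^2=\sum_{s\in S}\bar G(x,s)G(s,x)+2\bar G(x,\tilde x)\le4M(x).$$
For $x\ne\tilde x$, we have $v_x^2\ge1/\bar Q_{xx}\ge1/2$. The formulas for the derivatives of $\Psi$ now show that
$$cM(x)\le\ell(x)\le CM(x),\qquad \ell(x)\triangleq\Psi(M(\tilde x),v_\infty)-\mathrm{CEI}(x),$$
with constants independent of $L$.

If $x'$ is strictly farther from $S$ than $x\ne\tilde x$, then (10) gives $M(x')\le4Nd\theta M(x)\le4M(x)/L$. For large $L$, it follows that $\ell(x')\le\ell(x)/2$, and so $\mathrm{CEI}(x')-\mathrm{CEI}(x)\ge c\theta^d$. All CEI values are at most $C$, and $\mathrm{CEI}(\tilde x)=0$. For $\varepsilon$ a small constant multiple of $\theta^d$, every $(1-\varepsilon)$-maximizer is therefore a farthest point from $S$. Since $\log(1/\varepsilon)$ is polynomial in the input length, both claims follow. ∎

## C PROOFS FOR SECTION 4

By symmetry, in Sections C.1–C.3 we take success to mean $\mathbb Y(x)\ge u\sigma$.

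### C.1 An Inequality for Adaptive Search

**Lemma C.1.** *Let $S$ be the random set of solutions evaluated by a policy. For $u\ge2$,*
$$\mathrm P(\text{success})\le C\,\Phi(-u)\;\mathrm E\sum_{x\in\mathscr X}\min\{1,u^2I_S(x)\}^3.$$

*Proof.* Fix $x$. Put $g=G(x,x)$, $b=u\sigma/\sqrt g\ge u$, and $\xi=b\,\mathbb Y(x)/\sqrt g$. Then $\mathbb Y(x)\ge u\sigma$ is the event $\xi\ge b^2$.

Let $\mathcal F_t$ be generated by the random seed of the policy and its first $t$ observations, made on the set $S_t$. Define
$$Z_t=\mathrm E[\xi\mid\mathcal F_t],\qquad J_t=b^2I_{S_t}(x)/g,$$
both held constant after the policy stops. Given $\mathcal F_{t-1}$, the value $J_t$ is known, $Z_t-Z_{t-1}\sim\mathcal N(0,J_t-J_{t-1})$, and $\xi\sim\mathcal N(Z_{t-1},b^2-J_{t-1})$. Let $\tau=\min\{t:J_t\ge1\}$. Then $\{\tau=t\}\in\mathcal F_{t-1}$, and evaluating $x$ forces $\tau<\infty$.

For $V\sim\mathcal N(z,s^2)$, tilting the law by $e^V$ and bounding the tilted density by its maximum gives
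$$\mathrm P(V\ge b^2)\le e^{z+s^2/2-b^2}/(s\sqrt{2\pi}).$$
Apply this on $\{\tau=t\}$, where $s^2=b^2-J_{t-1}\ge3b^2/4$. Since $e^{-b^2/2}/b\le C\Phi(-b)$,
$$\mathrm P(x\in S,\ \xi\ge b^2)\le C\Phi(-b)\,\mathrm E\big[e^{Z_{\tau-1}-J_{\tau-1}/2};\ \tau<\infty\big]. \tag{11}$$

We now truncate the accumulated variance at one. If $\tau<\infty$, set $J=1$ and $Z=Z_{\tau-1}+\sqrt{1-J_{\tau-1}}\,\chi$, where $\chi$ is an independent standard normal variable. Otherwise, set $(Z,J)=(Z_T,J_T)$. Then $J=\min\{1,J_T\}$, and the expectation in (11) equals $\mathrm E[e^{Z-1/2};J=1]$.

The increments are conditionally Gaussian, so $U(a)=e^{aZ-a^2J/2}$ has mean one for every real $a$. As $J\le1$, the variable $Z$ has all exponential moments, and we may differentiate under the expectation. The remainder
$$R=U(1)-\sum_{j=0}^5U^{(j)}(0)/j!$$
therefore has mean zero.

If $J=0$, then $Z=0$ and $R=0$ almost surely. Otherwise, Taylor's theorem gives, for some $a\in(0,1)$,
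$$R=\frac{J^3}{720}(w^6-15w^4+45w^2-15)\,U(a),\qquad w=\frac{Z-aJ}{\sqrt J}.$$
The polynomial is positive for $|w|\ge4$. For $|w|<4$, we have $|Z|\le5$ and $U(a)\le e^5$. Hence $R\ge-CJ^3$ in all cases.

On $\{J=1\}$, $R$ differs from $e^{Z-1/2}$ by a fixed polynomial in $Z$. Thus $R\ge\frac12e^{Z-1/2}$ there once $Z$ exceeds an absolute constant. After enlarging $C$, the two bounds combine to
$$R\ge\tfrac12e^{Z-1/2}\mathbf 1\{J=1\}-CJ^3.$$
Taking expectations and substituting in (11), we obtain
$$\mathrm P(x\in S,\ \mathbb Y(x)\ge u\sigma)\le C\Phi(-b)\,\mathrm E\min\{1,b^2I_S(x)/g\}^3.$$

Write $b=ru$ with $r\ge1$. Then $b^2/g=r^4u^2/\sigma^2\le r^4u^2$, and $r^{12}\Phi(-ru)\le r^{12}e^{-2(r^2-1)}\Phi(-u)\le C\Phi(-u)$. Summing over $x$ completes the proof. ∎

### C.2 Proof of Theorem 4.1

It suffices to bound the sum in Lemma C.1 for every fixed set $S$ of size $N$. Since $(G^2)_{SS}\preceq\|G\|K$, (3) gives
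$$\sum_xI_S(x)=\operatorname{tr}\big(K^{-1}(G^2)_{SS}\big)\le N(k+1)^2/2.$$
This proves the bound $Ck^2u^2$.

For the other bound, divide the coordinates into three groups according to their index modulo 3. Because the $\theta_i$ are ordered, the group containing $\theta_1$ has sum at least $\frac13\sum_i\theta_i$. Each other group has sum at least $\frac13\sum_{i\ge3}\theta_i$. Also, $e^{-\kappa t}\le q(\kappa t/6)^3$ and $\omega=\kappa+2\sum_{i\ge3}\theta_i$. Assigning one factor $q(\kappa t/6)$ to each group and using (6), we get
$$e^{-tQ}(x,x)\le e^{-\kappa t}\prod_iq(\theta_it)\le q(t/6)\,q(\omega t/6)^2\le\frac C{\omega t^{3/2}}. \tag{12}$$

Fix $\nu>0$ and split $G=G'+G''$, where $G'=\int_0^Le^{-tQ}dt$. Both parts are positive semidefinite. By (12), the choice $\sqrt L=C/(\omega\nu)$ ensures $G''(x,x)\le\nu/4$ for every $x$. Since $G''_{SS}\preceq K$, the Cauchy–Schwarz inequality gives $\|K^{-1/2}G''_{Sx}\|^2\le G''(x,x)$. Thus $I_S(x)=\|K^{-1/2}G_{Sx}\|^2\ge\nu$ implies $\|K^{-1/2}G'_{Sx}\|^2\ge\nu/4$.

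On the other hand, $K^{-1}\preceq2I$, the semigroup property, and (12) give
$$\sum_x\|K^{-1/2}G'_{Sx}\|^2\le2\sum_{s\in S}(G'^2)(s,s)\le2\sum_{s\in S}\int_0^{2L}t\,e^{-tQ}(s,s)\,dt\le\frac{CN\sqrt L}\omega.$$
Therefore $\#\{x:I_S(x)\ge\nu\}\le CN/(\omega\nu)^2$. It follows that
$$\sum_x\min\{1,u^2I_S(x)\}^3=\int_0^13a^2\,\#\{x:I_S(x)\ge a/u^2\}\,da\le\frac{CNu^4}{\omega^2}.\qquad∎$$

### C.3 Proof of Theorem 4.2

Constants in this proof may depend on $d$. The Green's function of simple random walk on $\mathbb Z^d$, $d\ge3$, satisfies $G_\infty(x,y)\asymp(1+|x-y|)^{2-d}$ [Lawler and Limic 2010, Theorem 4.3.1]. By the path expansion, every isotropic $G$ is at most $G_\infty$ entrywise. It increases to $G_\infty$ as the box expands to $\mathbb Z^d$ and $\theta_i\uparrow1/(2d)$.

**Upper bounds.** The case $d=3$ follows from Theorem 4.1. For $d\ge5$, use $I_S(x)\le2\sum_{s\in S}G(x,s)^2$. By subadditivity of $\min\{1,\cdot\}$, the sum in Lemma C.1 is at most
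$$N\sum_{x\in\mathbb Z^d}\min\{1,Cu^2(1+|x|)^{4-2d}\}\le CNu^{d/(d-2)},$$
where we use $2d-4>d$.

**Lower bounds.** The gain is at least one, so we may assume that $u$ is large. We construct a policy that examines a fixed finite cube of the field with covariance $G_\infty$. This suffices: the laws of the finite models on that cube converge in total variation, and their success thresholds $u\sigma$ are no larger than the limiting threshold.

Let $R$ be a power of two, and consider the dyadic subcubes of $\{1,\dots,R\}^d$. Assign to each cube $B$ of side $r$ a list of $n_r$ probe points in $B$, and let $A_B$ be their average response.

- For $d=3$, take $n_r=r$ and $b=1$. The probes can be chosen so that $\operatorname{Var}A_B\le C/r$, because independent uniform probes achieve this on average.
- For $d\ge5$, take $n_r=1$ and $b=2d-4$. Then $\operatorname{Var}A_B\le C$.

Choose $c_0>0$ such that $\mathrm E[A_B\mid\mathbb Y(x)=y]\ge2c_0ur^{2-d}$ whenever $x\in B$ and $y\ge u\sigma$. Say that $B$ *passes* if $A_B\ge c_0ur^{2-d}$. The policy evaluates the probes of the largest cube, and recursively examines the children of each examined cube that passes.

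Gaussian tail bounds show that $B$ passes with probability at most $e^{-cu^2/r^b}$. Given $\mathbb Y(x)=y\ge u\sigma$ with $x\in B$, it fails with at most the same probability, since conditioning does not increase the variance. Choose $R\asymp u^{2/b}$ with $cu^2/R^b\ge\log4$. At side $R/2^j$, both probabilities are then at most $4^{-2^j}$. Consequently,
$$\mathrm E[T]\le n_R\Big(1+\sum_{j\ge0}2^{d(j+1)}4^{-2^j}\Big)\le Cn_R.$$

Let $\Omega_x$ be the event that $\mathbb Y(x)\ge u\sigma$ and every cube containing $x$ passes. This event implies success. It has probability at least $\Phi(-u)/2$, since $\sum_j4^{-2^j}<1/2$.

Each response has conditional variance one given all the others, so correlations between distinct solutions are bounded away from one. Considering $\mathbb Y(x)+\mathbb Y(x')$ then gives $\mathrm P(\Omega_x\cap\Omega_{x'})\le\Phi(-(1+c)u)$ for $x\ne x'$. By Bonferroni's inequality, for large $u$,
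$$\mathrm P(\text{success})\ge\tfrac12R^d\Phi(-u)-R^{2d}\Phi(-(1+c)u)\ge\tfrac14R^d\Phi(-u).$$
The gain is thus at least $cR^d/n_R$. This has order $u^4$ for $d=3$ and $u^{d/(d-2)}$ for $d\ge5$. ∎

### C.4 Proof of Corollary 4.3

By (12), $\sigma^2\le\int_0^\infty\min\{1,C\omega^{-1}t^{-3/2}\}\,dt$, which stays bounded.

Let $A\subseteq\mathscr X$ be deterministic with $|A|\to\infty$. At least half of $A$ lies in one parity class of the lattice. The responses in this class equal their conditional means given the other class, plus independent standard normal residuals. The residuals are independent of the conditional means. At the member of $A$ in this class with the smallest residual, the conditional mean therefore has second moment at most $\sigma^2$. With probability tending to one,
$$\min_A\mathbb Y\le-(1-o(1))\sqrt{2\log|A|}. \tag{13}$$

For (i), take $A=\mathscr X$. Outside an event of vanishing probability, evaluating an $\alpha$-good solution implies success at a level $u=(1-o(1))\alpha\sqrt{2\log n}/\sigma$. By Theorem 4.1, this has probability at most $n^{-\alpha^2/\sigma^2+o(1)}\mathrm E[T]$, which tends to zero.

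For (ii), the expansion $q(\tau)=e^{-2\tau}\sum_{j\ge0}\tau^{2j}/(j!)^2\le e^{-2\tau+\tau^2}$ gives $e^{-tQ}(x,x)\le e^{-t+\theta_1t^2/2}$ for every $x$. Dominated convergence, justified by (12), yields $\sigma^2\to1$. A union bound then gives $\min_{\mathscr X}\mathbb Y\ge-(1+o(1))\sqrt{2\log n}$ with probability tending to one. Applying (13) to a set of size at least $n^{\alpha^2+\zeta}$ completes the proof. ∎
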